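\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\obs}{\Omega}
\newcommand{\free}{\mathcal{D}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\clr}{\mathcal{C}}
\newcommand{\jump}{\mathcal{J}}
\newcommand{\win}{\mathcal{W}}
\newcommand{\haus}{\mathcal{H}^3}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inter}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Hidden convexity and the discontinuity set of planar\\ visibility-based surveillance-evasion games}
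\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One pursuer tries to keep one evader in sight in the plane, among bounded obstacles with Lipschitz boundary. The players move in any direction with constant maximum speeds, and the value of the game is the time to occlusion. We prove that, for all such obstacles and all speeds, the value is quasi-concave in the pursuer's position on every convex set where the game is not already over. From this we derive the structure of the discontinuities in the interior of the four-dimensional game domain. They lie on countably many hypersurfaces, each of which is convex after a quadratic change of coordinates. At almost every discontinuity, for three-dimensional measure, the value has two one-sided limits and the normal satisfies Isaacs' semi-permeability condition. In the same region, the finite-horizon value has locally bounded variation and is differentiable almost everywhere and, if the pursuer is the faster player, the interface between the victory domains is locally a single hypersurface of the above type. Finally, every obstacle with $C^1$ boundary produces a discontinuity set of positive three-dimensional measure.
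\end{abstract}

\section{Introduction}

This paper concerns the game in which a mobile observer, the \emph{pursuer}, must keep a mobile \emph{evader} in view, in a planar environment whose obstacles block both motion and sight. The problem comes from target tracking in robotics \cite{LGBL}. Following Isaacs \cite{Isaacs}, one can ask two questions about it. The \emph{game of kind} asks from which initial positions the evader can hide. The \emph{game of degree} asks how long this takes under optimal play, and its answer is called the \emph{value}.

The value is governed by a Hamilton-Jacobi-Isaacs (HJI) equation whose Hamiltonian is neither convex nor coercive, and in general it is only lower semicontinuous \cite{CQS}. Its discontinuities are a central difficulty of the problem. Convergence theorems for numerical schemes, such as \cite{BBF}, apply away from them, and so say little unless the discontinuity set is known to be small. Isaacs' method presumes that this set consists of \emph{semi-permeable barriers}, that is, hypersurfaces which each player can prevent the other from crossing. The general theory supports this picture in a weak sense: Cardaliaguet \cite{Card} proved that the boundary of a victory domain is a generalised solution of the barrier equation. That property does not by itself make the boundary a hypersurface.

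For the visibility game, more precise results are known in special geometries. The game around a single corner is solved in \cite{BH,ZEB}, and this solution is used to obtain approximate results among polygons. The closest antecedent of our first theorem is due to Zou and Bhattacharya \cite{ZB}. They construct an outer approximation of the set of positions from which the pursuer can track a given evader for a given time, and show that the approximation is convex in closed environments. For a disc, Bhattacharya, Ba\c{s}ar and Hovakimyan \cite{BBH} found that Isaacs' candidate barrier lies outside the game domain, and raised the question whether other barriers exist. General obstacles have been treated numerically, with open-loop strategies in \cite{TTZL} and with feedback strategies in \cite{LT}.

Our starting point is the work of Esteve-Yag\"ue and Tsai \cite{ET}, who studied the discontinuities near the edge of the usable part of the terminal surface. They proved that the boundary profile of the value is continuous when the line of sight touches a smooth, uniformly convex piece of the obstacle. At a corner the profile jumps, and a semi-permeable surface appears. Their estimates cover times so short that neither player can reach the obstacle. Here we address the global question behind that work: what does the discontinuity set look like for arbitrary obstacles and arbitrarily long games? To our knowledge, it was not known to have Lebesgue measure zero.

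We use the two-player setting of \cite{ET}. The obstacle $\obs\subset\R^2$ is a nonempty bounded open set with Lipschitz boundary, possibly with several components. The players move in $\free:=\R^2\setminus\obs$, subject to
\begin{equation}\label{dynamics}
|\dot E(t)|\le\gamma_e \qquad\text{and}\qquad |\dot P(t)|\le\gamma_p ,
\end{equation}
where $\gamma_e,\gamma_p>0$ are constants. The Hamiltonian is
$$
H(\bfn)=\gamma_e|\bfn_E|-\gamma_p|\bfn_P|,\qquad \bfn=(\bfn_E,\bfn_P)\in\R^2\times\R^2 .
$$
The game ends when the position $X=(E,P)$ reaches the closure of the target set
$$
\target:=\{(E,P)\in\free^2\ :\ [E,P]\cap\obs\neq\emptyset\}.
$$
The game domain is $\game:=\free^2\setminus\overline{\target}$, and the value is denoted by $V:\free^2\to[0,\infty]$. A segment that touches $\overline\obs$ meets $\obs$ after an arbitrarily small translation. Hence the interior of $\game$ in $\R^4$ is
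$$
\game^\circ=\{X\ :\ \rho(X)>0\},\qquad\text{where}\quad \rho(E,P):=\dist([E,P],\obs).
$$
It consists of all the positions in $\game$ in which neither player stands on $\partial\obs$.

Our main observation is that the pursuer's problem is convex, although $\free$ and $\game$ are not. If two pursuers watch the same evader, then the midpoint of a string pulled taut between them also sees the evader, and it moves no faster than the average of their speeds. Strategies can therefore be averaged. The geometric reason is that the universal cover of a polygonal domain is non-positively curved \cite{BrH}. Universal covers are a standard tool for planar shortest paths \cite{HS}, and curvature bounds have been applied to capture games in \cite{ABG}. The new step is to use them to average surveillance strategies, and to deduce regularity of the value in all four variables.

Section \ref{sec: main} states the results, and Section \ref{sec: prelim} describes the value in terms of the pursuer's strategies. Section \ref{sec: averaging} contains the averaging argument. We apply it to the discontinuities in Section \ref{sec: disc} and to the game of kind in Section \ref{sec: kind}. Section \ref{sec: smooth} shows that smooth obstacles create discontinuities, and Section \ref{sec: conclusion} lists what remains open. Two technical lemmas are proved in Appendix \ref{sec: appendix}.

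\section{Main contributions}\label{sec: main}

All the results concern one pursuer and one evader in the plane, with the dynamics \eqref{dynamics} and a nonempty bounded Lipschitz obstacle $\obs$. The speeds are arbitrary unless stated otherwise. We set $k:=\gamma_p/\gamma_e$, and write $V(X;\gamma)$ for the value when the pursuer's maximum speed is $\gamma$ instead of $\gamma_p$.

We begin by defining the taut string. Call $(E,P_0,P_1)$ a \emph{visible triple} if $[E,P_0]\cup[E,P_1]\subset\free$, and let $\Delta$ be the closed triangle with these vertices. If $\obs\cap\Delta=\emptyset$, as happens when $\Delta$ is degenerate, set $\Gamma:=[P_0,P_1]$. Otherwise set
\begin{equation}\label{string}
Q:=\overline{\conv}\big(\{P_0,P_1\}\cup(\obs\cap\Delta)\big)
\qquad\text{and}\qquad
\Gamma:=\partial Q\setminus(P_0,P_1),
\end{equation}
where $(P_0,P_1)$ is the open segment. The set $Q$ has nonempty interior, and $\Gamma$ is a convex arc from $P_0$ to $P_1$ of length at most $|E-P_0|+|E-P_1|$. In both cases we denote by $\Gamma(E,P_0,P_1;\lambda)$, $\lambda\in[0,1]$, the constant-speed parametrisation of $\Gamma$.

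\begin{theorem}\label{thm: convexity}
Let $(E,P_0),(E,P_1)\in\game$, let $\gamma_0,\gamma_1>0$ and $\lambda\in[0,1]$, and set $P_\lambda:=\Gamma(E,P_0,P_1;\lambda)$. If $(E,P_\lambda)\in\game$, then
$$
V\big(E,P_\lambda;(1-\lambda)\gamma_0+\lambda\gamma_1\big)\ \ge\ \min\{V(E,P_0;\gamma_0),\,V(E,P_1;\gamma_1)\}.
$$
In particular, $V(E,\cdot)$ is quasi-concave on every convex subset of $\{P:(E,P)\in\game\}$.
\end{theorem}

The proof is given in Section \ref{sec: averaging}. The point $P_\lambda$ always sees $E$. The hypothesis $(E,P_\lambda)\in\game$ only excludes grazing positions, where the game is over by definition.

We turn to the discontinuities. Let $V^\ast$ be the upper semicontinuous envelope of $V$. Since $V$ is lower semicontinuous, its discontinuity set in $\game^\circ$, as a map into $[0,\infty]$, is
$$
\jump:=\{X\in\game^\circ\ :\ V(X)<V^\ast(X)\}.
$$
For $v\in\R^2$, consider the diffeomorphism of $\R^4$ given by
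$$
\Psi_v(E,P):=(E,\,P+|E|^2v).
$$
We call an open set $O\subset\R^4$ \emph{sheared convex} if $\Psi_v(O)$ is convex for some $v$. Its boundary inherits the regularity of a convex hypersurface. In particular, it is a Lipschitz hypersurface and has a tangent plane at $\haus$-almost every point, where $\haus$ denotes three-dimensional Hausdorff measure. We call such points \emph{regular}.

\begin{theorem}\label{thm: structure}
The following statements hold.
\begin{enumerate}
\item For every $X_0\in\game^\circ$ and $0<a<b<\infty$, there are $r>0$ and a sheared convex set $O$, possibly empty, such that
$$
\{V>b\}\cap B(X_0,r)\ \subset\ O\ \subset\ \{V>a\}.
$$
\item The set $\jump$ is covered by the boundaries of countably many sheared convex sets. For every $E$, the slice $\{P:(E,P)\in\jump\}$ is covered by countably many convex curves.
\item For $\haus$-almost every $X\in\jump$ there is a unit vector $\bfn$ with $H(\bfn)=0$ such that
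\begin{equation}\label{limits}
\lim_{\tau\downarrow0}V(X+\tau Z)=
\begin{cases}
V^\ast(X)&\text{if }\bfn\cdot Z>0,\\
V(X)&\text{if }\bfn\cdot Z<0,
\end{cases}
\end{equation}
locally uniformly for $Z$ in each of the two open half-spaces.
\end{enumerate}
\end{theorem}

Thus Isaacs' picture holds in every environment of our class: up to an $\haus$-null set, the interior discontinuities are jumps across semi-permeable hypersurfaces. The next result bounds their total size. Let $V_T:=\min\{V,T\}$ be the value of the game with time horizon $T$, and let $\osc_h V_T(X)$ be its oscillation on the open ball $B(X,h)\subset\R^4$.

\begin{theorem}\label{thm: BV}
Let $0<T<\infty$, $X_0=(E_0,P_0)\in\game^\circ$ and $0<R\le\rho(X_0)/2$. If $0<h<R/(1+2k)$, then
\begin{equation}\label{osc estimate}
\int_{B(E_0,R)\times B(P_0,R)}\osc_hV_T(X)\,dX\ \le\ 9\pi^2R^3\Big((1+k)T+\frac R{\gamma_e}\Big)h .
\end{equation}
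In particular, $V_T\in BV_{\rm loc}(\game^\circ)$. Moreover, $V_T$ is differentiable almost everywhere in $\game^\circ$. At almost every point of $\game^\circ\cap\{V<\infty\}$, the value is differentiable and satisfies $H(\nabla V)=1$.
\end{theorem}

\begin{remark}[Approximation on a grid]
The obstacle enters \eqref{osc estimate} only through the restriction on $R$. The estimate implies that the piecewise constant interpolant of $V_T$ on a grid of size $h$ has error $O(h)$ in $L^1_{\rm loc}(\game^\circ)$, however many barriers there are.
\end{remark}

Theorems \ref{thm: structure} and \ref{thm: BV} are proved in Section \ref{sec: disc}. For a faster pursuer we can say more about the game of kind. As in \cite{ET}, the pursuer's victory domain is $\{V=\infty\}$. Let $\win\subset\game^\circ$ be its interior in $\R^4$.

\begin{theorem}\label{thm: kind}
Assume that $\gamma_p>\gamma_e$.
\begin{enumerate}
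\item The value is locally bounded on $\game^\circ\setminus\overline\win$. If $(E,P)\in\overline\win\cap\game^\circ$, then $(E,P+s(E-P))\in\win$ for all $s\in(0,1]$.
\item Near each point of $\partial\win\cap\game^\circ$, the set $\win$ coincides with a sheared convex set. At every regular point of $\partial\win\cap\game^\circ$, the normal satisfies $H(\bfn)=0$.
\item If $X\in\game^\circ\setminus\overline\win$ and the players are in a bounded component of $\free$ of diameter $L$, then
$$
V(X)\le\frac{L}{\gamma_p-\gamma_e}\,\log\frac{L}{\dist(X,\win)}.
$$
\end{enumerate}
\end{theorem}

Part (iii) says that, in an enclosed environment, the game with horizon $T$ locates the pursuer's victory domain up to a distance exponentially small in $T$. The proof is in Section \ref{sec: kind}.

In view of \cite{BBH,ET}, one might expect $\jump$ to be empty for smooth obstacles, at least for some speeds. Our last result, proved in Section \ref{sec: smooth}, shows that this never happens.

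\begin{theorem}\label{thm: smooth}
If $\partial\obs$ is of class $C^1$, then $\haus(\jump)>0$ for all $\gamma_e,\gamma_p>0$.
\end{theorem}

Together with Theorem \ref{thm: structure}, this shows that $\jump$ has dimension exactly three for such obstacles, including the disc. There is no conflict with the continuous boundary profile obtained in \cite{ET}. The discontinuities that we find occur when the evader has time to reach the obstacle.

\section{Preliminaries}\label{sec: prelim}

\subsection{Game set-up and clear positions}

A trajectory of the evader is a $\gamma_e$-Lipschitz curve $[0,\infty)\to\free$, and a trajectory of the pursuer is a $\gamma_p$-Lipschitz one. A map between sets of curves is \emph{non-anticipating} if, for every $t$, curves that agree on $[0,t]$ have images that agree on $[0,t]$. The value is
$$
V(E_0,P_0):=\inf_\alpha\ \sup_{P(\cdot)}\ \min\{t\ge0\ :\ (\alpha[P](t),P(t))\in\overline\target\},
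$$
with $\min\emptyset=\infty$. Here $P(\cdot)$ ranges over the pursuer's trajectories from $P_0$, and $\alpha$ over the non-anticipating maps from these to the evader's trajectories from $E_0$. This is the definition in \cite{CQS,ET}, written with trajectories instead of controls.

Since the game ends on $\overline\target$, the pursuer needs visibility with some room to spare. Let $\free^\circ:=\R^2\setminus\overline\obs$, and define the set of \emph{clear} positions by
$$
\clr:=\game\cap(\free\times\free^\circ).
$$
Equivalently, for $E\in\free$, the position $(E,P)$ is clear if $[E',P']\subset\free$ for all $E'\in\free$ near $E$ and all $P'\in\R^2$ near $P$. Note that $\game^\circ\subset\clr$.

To describe $\clr$ when the evader touches the obstacle, we use the hypertangent cone $\Theta(E)$ of $\free$ at $E$ \cite[Section 2.4]{Clarke}. It consists of the vectors $v$ for which there is $\varepsilon>0$ such that
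$$
E'+\tau v'\in\free\qquad\text{for all } E'\in\free\cap B(E,\varepsilon),\ v'\in B(v,\varepsilon),\ \tau\in[0,\varepsilon].
$$

\begin{lemma}\label{lem: clear}
\begin{enumerate}
\item For $E\in\free$, the set $\Theta(E)$ is stable under sums and positive multiples. It equals $\R^2$ if $E\in\free^\circ$, and does not contain $0$ otherwise.
\item For $E\in\free$, we have $(E,P)\in\clr$ if and only if $P-E\in\Theta(E)$ and $E+\mu(P-E)\in\free^\circ$ for all $\mu\in(0,1]$.
\item There are $\eta_0>0$ and a compactly supported Lipschitz vector field $w$ such that $(x,x+\eta w(x))\in\clr$ for all $x\in\free$ and $\eta\in(0,\eta_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For sums in (i), write $E'+\tau(v_0+v_1+\xi)=(E'+\tau v_0)+\tau(v_1+\xi)$ and apply the definition twice. The rest of (i) is immediate.

If $(E,P)\in\clr$, taking $P'=E'+v'$ shows that $P-E\in\Theta(E)$. Taking $E'=E$ shows that $\free$ contains a ball around each point $E+\mu(P-E)$ with $\mu\in(0,1]$. Conversely, assume the two conditions in (ii), and let $\varepsilon<1$ correspond to $v=P-E$. If $(E',P')\in\free\times\R^2$ is close to $(E,P)$, then $E'+\mu(P'-E')\in\free$. For $\mu\le\varepsilon$ this follows from the first condition, and for $\mu\in[\varepsilon,1]$ from the second and compactness.

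For (iii), cover $\partial\obs$ by finitely many open sets in which $\free$ is a Lipschitz epigraph, with vertical directions $\nu_i$. Then $\nu_i\in\Theta(x)$ for all $x\in\free$ in the $i$-th set. Let $w=\sum\varphi_i\nu_i$, where the $\varphi_i\ge0$ are smooth, compactly supported in these sets, and have positive sum on $\partial\obs$. By (i), $w(x)\in\Theta(x)$ for all $x\in\free$. By continuity of $w$ and compactness, there is $\eta_0>0$ such that $x+\eta v\in\free$ whenever $x\in\free\cap\operatorname{supp}w$, $|v-w(x)|<\eta_0$ and $0\le\eta\le\eta_0$. Hence $x+\eta w(x)\in\free^\circ$ for all $x\in\free$ and $\eta\in(0,\eta_0]$, and (ii) applies.
\end{proof}

\subsection{The value of the game from the pursuer's side}

A \emph{response} from $(E_0,P_0)$ on $[0,T]$ is a non-anticipating map $\beta$ which assigns to each trajectory $E(\cdot)$ from $E_0$ a Lipschitz curve $\beta[E]:[0,T]\to\free$ starting at $P_0$. Its \emph{speed} is the supremum of the Lipschitz constants of these curves. We require it to be finite, but it may exceed $\gamma_p$.

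A response is \emph{safe} if all the positions $(E(t),\beta[E](t))$, for all $E(\cdot)$ and $t\in[0,T]$, lie in one compact subset of $\game$. It is \emph{clear} if, in addition, for every $t_1>0$ the positions with $t\ge t_1$ lie in one compact subset of $\clr$. When $(E_0,P_0)\in\game$, the latter condition already implies safety, because the speed is finite and $\game$ is open in $\free^2$.

The next two lemmas are forms of the existence of the value and of the dynamic programming principle (compare \cite{CQS}). We prove them in Appendix \ref{sec: appendix} in the exact form needed here.

\begin{lemma}\label{lem: responses}
For $X\in\free^2$ and $0<T<\infty$, the following are equivalent:
\begin{enumerate}
\item $V(X)>T$;
\item there is a safe response from $X$ on $[0,T]$ with speed at most $\gamma_p$;
\item there is a clear response from $X$ on $[0,T]$ with speed less than $\gamma_p$.
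\end{enumerate}
\end{lemma}

In particular, $V(X;\gamma)$ is non-decreasing in $\gamma$, and $V(X)>T$ implies $V(X;\gamma)>T$ for some $\gamma<\gamma_p$.

\begin{lemma}\label{lem: DPP}
The value is lower semicontinuous on $\free^2$. Moreover, for $(E,P)\in\free^2$ and $\tau>0$:
\begin{enumerate}
\item if $[E,E']\subset\free$ and $|E'-E|\le\gamma_e\tau$, then
$$V(E,P)\le\tau+\sup\{V(E',P')\ :\ P'\in\free,\ |P'-P|\le\gamma_p\tau\};$$
\item if $\max\{\gamma_e,\gamma_p\}\tau<\rho(E,P)$ and $|P'-P|\le\gamma_p\tau$, then
$$V(E,P)\ge\tau+\inf\{V(E',P')\ :\ |E'-E|\le\gamma_e\tau\}.$$
\end{enumerate}
\end{lemma}

\section{Averaging the pursuer's strategies}\label{sec: averaging}

We need two facts about the taut string \eqref{string}: its points see the evader, and their speed is controlled by that of its endpoints. We start with visibility.

\begin{lemma}\label{lem: string visible}
Let $(E,P_0,P_1)$ be a visible triple and $x\in\Gamma$. Then $[E,x]\subset\free$. If $(E,P_0)$ and $(E,P_1)$ are clear, then $(E,E+\mu(x-E))$ is clear for every $\mu\in(0,1)$.
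\end{lemma}

\begin{proof}
Let $z=E+\mu(x-E)$ with $\mu\in(0,1)$. It lies on one of the sides $[E,P_i]$ or in $\inter\Delta$. We claim that $z\notin\overline\obs$ in the second case. Otherwise $\obs\cap\Delta\ne\emptyset$ and $z\in Q$. The ray from $E$ through $z$ leaves $\Delta$ at a point $y\in(P_0,P_1)$, and $x\in(z,y]$. But $y\notin\Gamma$, and $(z,y)$ lies in the interior of the triangle $zP_0P_1\subset Q$. This contradicts $x\in\Gamma$ and proves the claim. Since $\free$ is closed, it follows that $[E,x]\subset\free$. So far we have only used that $\obs$ is open.

Now let both positions be clear, so that $P_i-E\in\Theta(E)$. If $x\ne E$, then $x-E$ is a nontrivial non-negative combination of these two vectors, and thus belongs to $\Theta(E)$. Every point $z$ as above lies in $\free^\circ$, by the claim or by Lemma \ref{lem: clear}(ii). The conclusion follows from Lemma \ref{lem: clear}(ii).

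If $x=E$, we must show that $E\in\free^\circ$. When $E\in[P_0,P_1]$, this holds because $0\in\Theta(E)$. Otherwise $\Delta$ is non-degenerate and its vertex $E$ belongs to $Q$, so $E\in\overline{\obs\cap\Delta}$. This is impossible, since two applications of the definition of $\Theta(E)$ give $E+a(P_0-E)+b(P_1-E)\in\free$ for all small $a,b\ge0$.
\end{proof}

For the speed we use the following results from the book of Bridson and Haefliger \cite{BrH}.
\begin{itemize}
\item A connected complex of equal Euclidean squares is locally CAT(0) if every injective loop in the link of a vertex has length at least $2\pi$ (II.5.2 and II.5.6). Its universal cover is then CAT(0) (II.4.1).
\item In a CAT(0) space, local geodesics are geodesics (II.1.4). Any two constant-speed geodesics $c,c'$ on $[0,1]$ satisfy (II.2.2)
\begin{equation}\label{busemann}
d(c(\lambda),c'(\lambda))\le(1-\lambda)\,d(c(0),c'(0))+\lambda\, d(c(1),c'(1)).
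\end{equation}
\end{itemize}

\begin{lemma}\label{lem: string speed}
Let $(E(t),P_0(t),P_1(t))$, $t\in[t_1,t_2]$, be a Lipschitz curve of visible triples, and let $\Gamma(t;\cdot)$ be the corresponding taut strings. Then, for every $\lambda\in[0,1]$,
\begin{equation}\label{speed}
|\Gamma(t_2;\lambda)-\Gamma(t_1;\lambda)|\le\int_{t_1}^{t_2}\big((1-\lambda)|\dot P_0|+\lambda|\dot P_1|\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
\underline{\textit{Step 1: Polygonal obstacles.}}
Tile the plane by dyadic squares of side $2^{-n}$, and let $\obs_n$ be the interior of the union of the closed squares contained in $\obs$. These sets increase to $\obs$. The complement $\free_n\supset\free$ of $\obs_n$ is the union of the remaining closed squares. Its vertex links are subgraphs of a circle of length $2\pi$. Hence the universal cover $Y$ of the component of $\free_n$ containing the three curves is CAT(0).

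Let $Q_n$ and $\Gamma_n$ be defined with $\obs_n$ in place of $\obs$. By the first part of Lemma \ref{lem: string visible}, $[E,x]\subset\free_n$ for all $x\in\Gamma_n$. We check that the polygonal arc $\Gamma_n$ is a local geodesic of $\free_n$. A corner $z$ of the arc, other than its endpoints, is an extreme point of $Q_n$, so $z\in\overline{\obs_n\cap\Delta}$. Near $z$, the set $\obs_n$ is a cone with vertex $z$. It therefore contains a short open segment issuing from $z$, strictly inside the angle of $Q_n$ at $z$. A path in $\free_n$ which joins the two adjacent edges near $z$ must avoid this segment. So it passes through $z$ or turns around $z$ by more than $\pi$. In both cases it is no shorter than the path along $\Gamma_n$.

\step{Step 2: Lifting.}
Lift $E(\cdot)$ to a curve $\tilde E(\cdot)$ in $Y$. When $[E(t),x]\subset\free_n$, let $L_t(x)$ be the endpoint of the lift of this segment starting at $\tilde E(t)$. By the homotopy lifting property, $t\mapsto L_t(P_i(t))$ is a continuous lift of $P_i(\cdot)$, and so it has the same length. For the same reason, $\lambda\mapsto L_t(\Gamma_n(t;\lambda))$ is a continuous lift of $\Gamma_n(t;\cdot)$. By Step 1, it is the geodesic of $Y$ from $L_t(P_0(t))$ to $L_t(P_1(t))$. Apply \eqref{busemann} to the geodesics at times $t_1$ and $t_2$. Since the projection $Y\to\R^2$ is $1$-Lipschitz, we obtain \eqref{speed} for $\Gamma_n$.

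\step{Step 3: Passage to the limit.}
Fix $t$. If $\obs\cap\Delta=\emptyset$, then $\Gamma_n=\Gamma$. Otherwise the convex bodies $Q_n$ converge to $Q$ in Hausdorff distance. Their boundaries and perimeters then converge too, and hence $\Gamma_n(t;\lambda)\to\Gamma(t;\lambda)$. This gives \eqref{speed}.
\end{proof}

Lemma \ref{lem: string speed} also shows that $\Gamma(E,P_0,P_1;\lambda)$ is jointly continuous on the set where both $(E,P_i)$ are clear. Indeed, since $\partial\obs$ is Lipschitz, such a triple can be joined to any nearby one by a short Lipschitz curve of visible triples. We can now average two responses.

\begin{proposition}\label{prop: average}
Let $\beta_0,\beta_1$ be clear responses on $[0,T]$ from $(E_0,P_0)$ and $(E_0,P_1)$, and let $\lambda:[0,T]\to[0,1]$ be Lipschitz. Set $\bar P:=\Gamma(E_0,P_0,P_1;\lambda(0))$ and assume that $(E_0,\bar P)\in\game$. Then, for every $\varepsilon>0$, there is a clear response $\beta$ from $(E_0,\bar P)$ on $[0,T]$ with the following property. For every $E(\cdot)$, the curves $P(\cdot)=\beta[E]$ and $P_i(\cdot)=\beta_i[E]$ satisfy, almost everywhere,
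\begin{equation}\label{average speed}
|\dot P|\le(1-\lambda)|\dot P_0|+\lambda|\dot P_1|+|\dot\lambda|\big(|E-P_0|+|E-P_1|\big)+\varepsilon .
\end{equation}
\end{proposition}

\begin{proof}
Let $M(t):=\Gamma(E(t),P_0(t),P_1(t);\lambda(t))$. By Lemma \ref{lem: string speed} and the bound on the length of $\Gamma$, the curve $M$ is Lipschitz and $|\dot M|$ satisfies \eqref{average speed} with $\varepsilon=0$. For $0<\delta<1/T$, define
\begin{equation}\label{average def}
\beta[E](t):=E(t)+(1-\delta t)\big(M(t)-E(t)\big).
\end{equation}
This map is non-anticipating, and it takes values in $\free$ by Lemma \ref{lem: string visible}. Since $M-E$ and its derivative are bounded uniformly in $E(\cdot)$, inequality \eqref{average speed} holds when $\delta$ is small.

For $t\ge t_1>0$, the data $(t,E(t),P_0(t),P_1(t))$ range in a compact set on which both positions $(E,P_i)$ are clear. The position $(E(t),\beta[E](t))$ is a continuous function of these data, with values in $\clr$ by Lemma \ref{lem: string visible}. It therefore ranges in a compact subset of $\clr$. As $(E_0,\bar P)\in\game$, the response is clear.
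\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: convexity}]
Let $0<T<\min_iV(E,P_i;\gamma_i)$. Lemma \ref{lem: responses} provides clear responses $\beta_i$ with speed less than $\gamma_i$. Proposition \ref{prop: average}, with constant $\lambda$ and small $\varepsilon$, gives a clear response from $(E,P_\lambda)$ with speed less than $(1-\lambda)\gamma_0+\lambda\gamma_1$. The inequality follows from Lemma \ref{lem: responses}. For the last statement, note that if every point of $[P_0,P_1]$ sees $E$, then $\obs\cap\Delta=\emptyset$ and $P_\lambda=(1-\lambda)P_0+\lambda P_1$.
\end{proof}

\section{Discontinuities of the value}\label{sec: disc}

Theorem \ref{thm: convexity} keeps the evader's initial position fixed. In this section we use it to obtain information in all four variables.

\subsection{Oscillation estimates}

The first lemma shows that the value near $(E,P)$ is controlled by the single slice $V(E,\cdot)$. The upper bound is dynamic programming, while the lower bound relies on convexity.

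\begin{lemma}\label{lem: slices}
Let $X=(E,P)\in\game^\circ$ and $0<(1+2k)h<\rho(X)$, and let $D$ be the closed disc of centre $P$ and radius $(1+k)h$. If $|E'-E|\le h$ and $|P'-P|\le h$, then
$$
\inf_DV(E,\cdot)-\frac h{\gamma_e}\ \le\ V(E',P')\ \le\ \sup_DV(E,\cdot)+\frac h{\gamma_e}.
$$
\end{lemma}

\begin{proof}
The upper bound is Lemma \ref{lem: DPP}(i), applied at $(E',P')$ with $\tau=h/\gamma_e$. For the lower bound, let $t<\inf_DV(E,\cdot)$. The set
$$
K:=\{x\in B(P,\rho(X))\ :\ V(E',x)>t-h/\gamma_e\}
$$
is open, and it is convex by Theorem \ref{thm: convexity}. For every unit vector $e$, the point $P'+khe$ lies in $D$. By Lemma \ref{lem: DPP}(i), there is a point $x$ within distance $kh$ of it such that $V(E',x)>t-h/\gamma_e$. Then $x\in K$ and $(x-P')\cdot e\ge0$. If $P'$ were not in $K$, the separation theorem would give a unit vector $e$ with $(x-P')\cdot e<0$ for all $x\in K$. Hence $P'\in K$.
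\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: BV}]
\underline{\textit{Step 1: The integral estimate.}}
Fix $E\in B(E_0,R)$ and set $r=(1+k)h<R$. For $t\in(0,T)$, the set $K_t:=\{V(E,\cdot)>t\}\cap B(P_0,2R)$ is convex, so its perimeter is at most $4\pi R$. The closed $r$-neighbourhood of $\partial K_t$ thus has area at most $8\pi Rr+\pi r^2\le9\pi Rr$.

For $P\in B(P_0,R)$, the oscillation of $V_T(E,\cdot)$ on $\overline{B(P,r)}$ is the measure of the set of $t\in(0,T)$ for which this disc meets both $K_t$ and its complement. By Fubini's theorem and Lemma \ref{lem: slices},
$$
\int_{B(P_0,R)}\osc_hV_T(E,P)\,dP\le9\pi RrT+\frac{2\pi R^2h}{\gamma_e}.
$$
Integration in $E$ gives \eqref{osc estimate}. The difference quotients of $V_T$ are then bounded in $L^1_{\rm loc}(\game^\circ)$, so $V_T\in BV_{\rm loc}(\game^\circ)$.

\step{Step 2: Differentiability.}
A real quasi-concave function on an open disc is differentiable almost everywhere \cite{Crouzeix}. If $V_T(E,\cdot)$ is differentiable at $P$, Lemma \ref{lem: slices} gives $\osc_hV_T(E,P)=O(h)$ as $h\to0$. The points of $\game^\circ$ with the latter property form a Borel set, which has full measure by Fubini's theorem. By Stepanov's theorem \cite[3.1.9]{Federer}, a function is differentiable at almost every point at which its oscillation is $O(h)$. This proves the claim for $V_T$.

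If $V(X)<T$ and $V_T$ is differentiable at $X$, then $V=V_T$ near $X$. Letting $T$ run through the integers gives the claim for $V$. At a point of differentiability, letting $\tau\to0$ in parts (i) and (ii) of Lemma \ref{lem: DPP} yields $H(\nabla V)\le1$ and $H(\nabla V)\ge1$ respectively.
\end{proof}

\subsection{Convexity in all the variables, up to a shear}

To prove Theorem \ref{thm: structure}(i), we must average positions with different evaders. There are three steps.
\begin{enumerate}
\item Each pursuer is shown a fictitious evader, which quickly merges with the real one.
\item This changes the speeds needed by the pursuers, but the first-order changes cancel in the average (Lemma \ref{lem: variance}).
\item The remaining quadratic excess is removed by averaging with a slower pursuer. The resulting displacement is the shear (Lemma \ref{lem: shear}).
\end{enumerate}
The change of clock used below resembles the one in semiconcavity estimates for minimum time problems \cite{CS}.

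Fix $X_0=(E_0,P_0)\in\game^\circ$ and set
\begin{equation}\label{constants}
\rho_0:=\rho(X_0),\qquad \tau_0:=\frac{\rho_0}{8(\gamma_e+\gamma_p)},\qquad r_0:=\frac{\gamma_e\tau_0}4,\qquad A:=\frac{\gamma_p}{2\gamma_e^2\tau_0^2}.
\end{equation}

\begin{lemma}\label{lem: variance}
Let $a>0$ and $0<r\le r_0$, and let $X_i=(E_i,P_i)\in B(X_0,r)$, $i=1,\dots,m$, satisfy $V(X_i)>a+3r/\gamma_e$. Let $\bar X=(\bar E,\bar P)=\sum\lambda_iX_i$ be a convex combination, and set $\sigma:=\sum\lambda_i|E_i-\bar E|^2$. Then
$$
V(\bar X;\gamma_p+A\sigma)>a .
$$
\end{lemma}

\begin{proof}
Let $\beta_i$ be clear responses from $X_i$ on $[0,a+3r/\gamma_e]$, all with speed at most $\gamma'<\gamma_p$. Set $\xi_i:=(E_i-\bar E)/\tau_0$. Then $|\xi_i|\le2r/\tau_0\le\gamma_e/2$ and $\sum\lambda_i\xi_i=0$.

\step{Step 1: Fictitious evaders.}
Given a trajectory $E(\cdot)$ from $\bar E$, let $F_i(t):=E(t)+(\tau_0-t)_+\,\xi_i$. This curve starts at $E_i$, stays within $\rho_0/2$ of $E_0$ until time $\tau_0$, and then coincides with $E(\cdot)$. Define a clock $\theta_i$ by $\theta_i(0)=0$ and
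$$
\dot\theta_i=1-\frac{\dot E\cdot\xi_i}{\gamma_e^2}+\frac{|\xi_i|^2}{2\gamma_e^2}\quad\text{on }(0,\tau_0),\qquad \dot\theta_i=1\quad\text{on }(\tau_0,\infty).
$$
Then $1/2\le\dot\theta_i\le2$ and $\theta_i(t)\le t+3r/\gamma_e$. On $(0,\tau_0)$ we have
$$
|\dot F_i|\le\frac{\gamma_e^2+|\dot E-\xi_i|^2}{2\gamma_e}\le\gamma_e\dot\theta_i .
$$
Hence $F_i\circ\theta_i^{-1}$ is a trajectory of the evader from $E_i$, and we may define
$$
\hat\beta_i[E](t):=\beta_i[F_i\circ\theta_i^{-1}]\big(\theta_i(t)\big),\qquad t\in[0,a].
$$
The restriction of $E(\cdot)$ to $[0,t]$ determines $\theta_i$ on $[0,t]$ and $F_i\circ\theta_i^{-1}$ on $[0,\theta_i(t)]$. So $\hat\beta_i$ is non-anticipating. The velocity of $\hat\beta_i[E]$ has norm at most $\gamma'\dot\theta_i$.

For $t\le\tau_0$, the points $E(t)$ and $\hat\beta_i[E](t)$ stay within $\rho_0/2$ of $E_0$ and $P_0$, so the position stays in a compact subset of $\game^\circ$. For $t\ge\tau_0$, the position is one produced by $\beta_i$ at a time $\theta_i(t)\ge\tau_0/2$. Therefore $\hat\beta_i$ is a clear response from $(\bar E,P_i)$.

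\step{Step 2: Averaging.}
All the positions $(\bar E,P)$ with $P\in B(P_0,r)$ lie in $\game^\circ$, so the taut strings between such points $P$ are segments. Apply Proposition \ref{prop: average} $m-1$ times with constant weights. We obtain a clear response from $\bar X$ on $[0,a]$ whose velocity has norm at most
$$
\gamma'\sum_i\lambda_i\dot\theta_i+m\varepsilon\ \le\ \gamma'\Big(1+\frac{\sigma}{2\gamma_e^2\tau_0^2}\Big)+m\varepsilon .
$$
Here we used $\sum\lambda_i\xi_i=0$. For small $\varepsilon$, the right-hand side is less than $\gamma_p+A\sigma$, and Lemma \ref{lem: responses} concludes the proof.
\end{proof}

\begin{lemma}\label{lem: shear}
Let $P_\ast$ satisfy $\dist(P_\ast,[E_0,P_0])<\rho_0/2$, let $0<\gamma_\ast<\gamma_p$, and let $0<r\le r_0$ satisfy $Ar^2\le\gamma_p-\gamma_\ast$. Set
$$
v:=\frac{A}{\gamma_p-\gamma_\ast}(P_\ast-P_0).
$$
If $a>0$ and $V(\cdot\,;\gamma_\ast)>a$ on $B((E_0,P_\ast),r)$, then
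$$
\conv\Psi_v\big(\{V>a+3r/\gamma_e\}\cap B(X_0,r)\big)\ \subset\ \Psi_v(\{V>a\}).
$$
\end{lemma}

\begin{proof}
Take $X_i$, $\lambda_i$, $\bar X$ and $\sigma$ as in Lemma \ref{lem: variance}. Since $\sum\lambda_i|E_i|^2=|\bar E|^2+\sigma$, we have
$$
\sum_i\lambda_i\Psi_v(X_i)=\Psi_v(\bar E,\bar P+\sigma v).
$$
So we must show that $V(\bar E,\bar P+\sigma v)>a$. As $\sigma\le r^2$, the number $s:=A\sigma/(\gamma_p-\gamma_\ast)$ lies in $[0,1]$. Set $P':=\bar P+P_\ast-P_0$. Then
$$
\bar P+\sigma v=(1-s)\bar P+sP'
\qquad\text{and}\qquad
(1-s)(\gamma_p+A\sigma)+s\gamma_\ast\le\gamma_p .
$$
Lemma \ref{lem: variance} gives $V(\bar E,\bar P;\gamma_p+A\sigma)>a$, and the hypothesis gives $V(\bar E,P';\gamma_\ast)>a$. The points $\bar E$, $\bar P$ and $P'$ lie in the open $\rho_0$-neighbourhood of $[E_0,P_0]$, which is convex and disjoint from $\overline\obs$. The claim follows from Theorem \ref{thm: convexity} and the monotonicity of the value in the pursuer's speed.
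\end{proof}

\subsection{Semi-permeability}

The last ingredient is the classical fact that the value can only jump across a semi-permeable plane. We state it so that it also applies to the game of kind.

\begin{lemma}\label{lem: semiperm}
Let $X\in\game^\circ$ and let $\bfn\in\R^4$ be a unit vector. Assume that, for all nonempty compact sets $Z^\pm\subset\{Z:\pm\bfn\cdot Z>0\}$,
\begin{equation}\label{gap}
\inf_{X+\tau Z^+}V\ >\ \tau+\sup_{X+\tau Z^-}V\qquad\text{for all small }\tau>0 .
\end{equation}
Then $H(\bfn)=0$.
\end{lemma}

\begin{proof}
Suppose that $H(\bfn)\neq0$, and take $0<\varepsilon<|H(\bfn)|$. If $H(\bfn)>0$, the sets
$$
Z^+=\{\varepsilon\bfn\},\qquad Z^-=\varepsilon\bfn+\Big(\{-\gamma_e\bfn_E/|\bfn_E|\}\times\overline{B(0,\gamma_p)}\Big)
$$
lie in the required half-spaces, and Lemma \ref{lem: DPP}(i) at $X+\tau\varepsilon\bfn$ contradicts \eqref{gap}. If $H(\bfn)<0$, take instead
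$$
Z^-=\{-\varepsilon\bfn\},\qquad Z^+=-\varepsilon\bfn+\Big(\overline{B(0,\gamma_e)}\times\{\gamma_p\bfn_P/|\bfn_P|\}\Big).
$$
Then Lemma \ref{lem: DPP}(ii) at $X-\tau\varepsilon\bfn$ contradicts \eqref{gap}.
\end{proof}

Let $X$ be a regular boundary point of a sheared convex set $O$, with inner normal $\bfn$. For $Z^\pm$ as above and small $\tau$, the set $X+\tau Z^+$ lies in $O$ and $X+\tau Z^-$ is disjoint from $\overline O$. Indeed, this holds for convex sets and is preserved by diffeomorphisms.

\begin{proof}[Proof of Theorem \ref{thm: structure}]
\underline{\textit{Step 1: Separation of the levels.}}
If $V\le b$ near $X_0$, take $O=\emptyset$. Otherwise there are positions arbitrarily close to $X_0$ at which $V>b$. Applying Lemma \ref{lem: DPP}(i) at one of them, with $E'=E_0$, we find $P_\ast$ such that $|P_\ast-P_0|<\rho_0/2$ and $V(E_0,P_\ast)>a$. By Lemma \ref{lem: responses}, $V(E_0,P_\ast;\gamma_\ast)>a$ for some $\gamma_\ast<\gamma_p$. By lower semicontinuity, the hypotheses of Lemma \ref{lem: shear} hold for all small $r$, and we may assume that $a+3r/\gamma_e\le b$. Then
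$$
O:=\Psi_v^{-1}\Big(\conv\Psi_v\big(\{V>b\}\cap B(X_0,r)\big)\Big)
$$
is open and satisfies (i).

\step{Step 2: Covering.}
For each pair of rationals $0<a<b$, cover $\game^\circ$ by countably many balls as in (i). This produces a countable family of sheared convex sets. Let $X\in\jump$, choose rationals $V(X)<a<b<V^\ast(X)$, and let $O$ be the set associated with $(a,b)$ and with a ball containing $X$. Then $X\in\overline O\setminus O=\partial O$.

By Lemma \ref{lem: slices}, if $(E,P)\in\jump$, then $V(E,\cdot)$ is discontinuous at $P$. Cover $\{P:(E,P)\in\game^\circ\}$ by countably many open discs contained in it. In each disc $D$, the discontinuities of $V(E,\cdot)$ lie on the boundaries of the open convex sets $D\cap\{V(E,\cdot)>a\}$ with $a$ rational. This proves (ii).

\step{Step 3: One-sided limits.}
For $\haus$-almost every $X\in\jump$, the point $X$ is regular for every boundary in our countable family that contains it. Fix such a point and rationals
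$$
V(X)<a<a'<b'<b<V^\ast(X).
$$
Let $O_1$ and $O_2$ be sets associated with $(a,a')$ and $(b',b)$ as in Step 2. Both have $X$ on their boundary, and near $X$,
$$
O_2\subset\{V>b'\}\subset\{V>a'\}\subset O_1 .
$$
They therefore have the same inner normal $\bfn$ at $X$. Any two choices of $O_1$ can be compared with a common $O_2$, so $\bfn$ does not depend on the choices.

For compact $Z^\pm$ and small $\tau$, we conclude that $V>b'$ on $X+\tau Z^+$ and $V\le a'$ on $X+\tau Z^-$. Let $b'\uparrow V^\ast(X)$ and $a'\downarrow V(X)$. Together with the definition of $V^\ast$ and the lower semicontinuity of $V$, this gives \eqref{limits}. It also gives \eqref{gap}, so $H(\bfn)=0$.
\end{proof}

\section{The barrier of the game of kind}\label{sec: kind}

A faster pursuer who starts close enough to the evader can follow it forever. This provides a choice of $P_\ast$ in Lemma \ref{lem: shear} which works for all the levels $a$ at once.

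\begin{proof}[Proof of Theorem \ref{thm: kind}]
Fix $\gamma_\ast\in(\gamma_e,\gamma_p)$ and $X_0=(E_0,P_0)\in\game^\circ$. We use the constants \eqref{constants} and the vector field $w$ of Lemma \ref{lem: clear}.

\step{Step 1: Following the evader.}
From a position $(E_1,P_1)\in B((E_0,E_0),r)$, consider the response
$$
\beta[E](t):=E(t)+(1-t/\tau_0)_+(P_1-E_1)+\eta\min\{t/\tau_0,1\}\,w(E(t)).
$$
Its speed is at most $\gamma_e+2r/\tau_0+O(\eta)$, which is less than $\gamma_\ast$ for small $r$ and $\eta$. Until time $\tau_0$, both players stay within $\rho_0/2$ of $E_0$. Afterwards the position is $(E(t),E(t)+\eta w(E(t)))\in\clr$. Thus $\beta$ is safe on every bounded interval, and for small $r$,
\begin{equation}\label{diagonal}
V(\cdot\,;\gamma_\ast)=\infty\qquad\text{on }B((E_0,E_0),r).
\end{equation}

\step{Step 2: Proof of (i).}
Assume that $V^\ast(X_0)=\infty$, which holds in particular if $X_0\in\overline\win$, and let $s\in(0,1]$. By Lemma \ref{lem: DPP}(i), there are points $P_n\to P_0$ with $V(E_0,P_n)\to\infty$. Apply Theorem \ref{thm: convexity} in the $\rho_0$-neighbourhood of $[E_0,P_0]$, together with \eqref{diagonal}. For large $n$, it gives
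$$
V(E_0,\cdot)\ge V(E_0,P_n)\qquad\text{on }B((1-s)P_n+sE_0,\,sr).
$$
Hence $V(E_0,\cdot)=\infty$ on $B((1-s)P_0+sE_0,sr)$, and Lemma \ref{lem: slices} shows that $(E_0,(1-s)P_0+sE_0)\in\win$. Letting $s\to0$, we get $X_0\in\overline\win$. So $V^\ast$ is finite on $\game^\circ\setminus\overline\win$, and both claims in (i) follow.

\step{Step 3: Proof of (ii).}
By \eqref{diagonal}, Lemma \ref{lem: shear} applies with $P_\ast=E_0$, and with the same $r$ and $v$ for all $a>0$. Therefore $V=\infty$ on the open set
$$
O:=\Psi_v^{-1}\big(\conv\Psi_v(\win\cap B(X_0,r))\big).
$$
It follows that $O\subset\win$, and so $O$ and $\win$ coincide in $B(X_0,r)$. At a regular point of $\partial\win\cap\game^\circ$, the left-hand side of \eqref{gap} is infinite for small $\tau$, and the right-hand side is finite by (i). Lemma \ref{lem: semiperm} gives $H(\bfn)=0$.

\step{Step 4: Proof of (iii).}
Let $X_0$ be as in (iii), $0<T<V(X_0)$ and $0<c<(\gamma_p-\gamma_e)/L$. Let $\beta_0$ be a clear response from $X_0$ on $[0,T]$ with speed $\gamma'<\gamma_p$. For small $\eta>0$, the rule
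$$
\beta_1[E](t):=E(t)+\eta\,\frac tT\,w(E(t))
$$
is a clear response from $(E_0,E_0)$ with speed at most $\gamma_e+O(\eta)$. Apply Proposition \ref{prop: average} with $\lambda(t)=e^{c(t-T)}$. Since $\dot\lambda=c\lambda$ and $|E-\beta_0[E]|\le L$, the averaged response satisfies
$$
|\dot P|\le(1-\lambda)\gamma'+\lambda(\gamma_e+cL)+O(\eta)+\varepsilon\le\gamma_p
$$
for small $\eta$ and $\varepsilon$. It starts at $\bar P=P_0+e^{-cT}(E_0-P_0)$. By \eqref{average def}, at time $T$ the pursuer is at $E(T)+\eta'w(E(T))$, where $\eta'=(1-\delta T)\eta>0$. Continuing with $P=E+\eta'w(E)$ gives a safe response on every bounded interval, with speed at most $\gamma_p$.

Hence $V(E_0,\bar P)=\infty$, and $(E_0,\bar P)\in\overline\win$ by (i). This yields $\dist(X_0,\win)\le Le^{-cT}$. Finally, let $T\uparrow V(X_0)$ and $c\uparrow(\gamma_p-\gamma_e)/L$.
\end{proof}

\section{Discontinuities near smooth obstacles}\label{sec: smooth}

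The idea behind Theorem \ref{thm: smooth} is the following. Near an almost flat wall, the pursuer loses nothing by moving away from the wall, and doing so widens its view very quickly. So either the evader hides almost at once, or the game lasts for a definite time.

\begin{proof}[Proof of Theorem \ref{thm: smooth}]
\underline{\textit{Step 1: Preparation.}}
Take a point of $\overline\obs$ of maximal norm. Choose orthonormal coordinates $(x,y)$ centred at this point so that $\overline\obs\setminus\{0\}\subset\{y<0\}$, and let $e=(0,1)$. Set $\ell:=\gamma_p/(8(\gamma_e+\gamma_p))$. Since $\partial\obs$ is $C^1$, there are $R>0$ and an $\ell$-Lipschitz function $f:\R\to(-\infty,0]$, with $f(0)=0$, such that $\obs$ coincides with $\{y<f(x)\}$ in $B(0,R)$. Set
$$
\tau:=\frac{R}{4(\gamma_e+\gamma_p)}\qquad\text{and}\qquad\delta:=\frac{\gamma_p\tau}{24}.
$$
Players who start in $B(0,\delta)$ remain in $B(0,3R/4)$ until time $2\tau$. We record three facts about points of $B(0,R)$.
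\begin{itemize}
\item[(a)] Let $\Lambda:=\{\xi:\xi_y\ge\ell|\xi_x|\}$. If $(E,P)$ is clear and $\xi\in\Lambda$, then $(E,P+\xi)$ is clear. Indeed, the epigraph of $f$ is stable under translations by the cone $\Lambda$.
\item[(b)] If $E\in\free$ and $g(E,P):=P_y-\ell|P_x-E_x|>0$, then $(E,P)$ is clear. Indeed, the condition on $g$ is open, and since $f\le0$, the point $(1-\mu)E+\mu P$ has height at least $f(E_x)+\ell\mu|P_x-E_x|$.
\item[(c)] If $|\dot P|\le\gamma_p$ and $\dot P_y\ge\gamma_p/4$, then $g$ grows at rate at least $\gamma_p/4-\ell(\gamma_e+\gamma_p)=\gamma_p/8$.
\end{itemize}
By (b) and (c), we have $V>2\tau$ at every position in $B(0,\delta)^2$ where $g>0$.

\step{Step 2: A gap in the values.}
We claim that, on $\free^2\cap B(0,\delta)^2$,
\begin{equation}\label{value gap}
V>\tau\quad\Longrightarrow\quad V>2\tau .
\end{equation}
Let $\beta$ be a clear response on $[0,\tau]$ with speed less than $\gamma_p$, and write $P(\cdot)=\beta[E]$. Define a new response $\tilde P$ on $[0,2\tau]$ with the same starting point. Its velocity is $\dot P(t)$ if $t<\tau$ and $\gamma_pe-\dot P(t)\notin\Lambda$, and it is $\gamma_pe$ otherwise. This rule is non-anticipating and has speed at most $\gamma_p$.

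Since $\Lambda$ is a closed convex cone, $\tilde P(t)-P(t)\in\Lambda$ for $t\le\tau$. By (a), for every $t_1>0$ the positions with $t\in[t_1,\tau]$ lie in a compact subset of $\clr$. Next, $\gamma_pe-\dot P\notin\Lambda$ implies $\dot P_y>(1-\ell)\gamma_p$, so (c) applies to $\tilde P$ at almost all times. Initially $g\ge-2\delta$, and hence $g\ge\delta$ on $[\tau,2\tau]$. By (b), these positions also lie in a compact subset of $\clr$. Lemma \ref{lem: responses} now gives \eqref{value gap}.

\step{Step 3: Positions with small value.}
Choose $s\in(0,1)$ with $(1-s)\gamma_p\le s\gamma_e/2$. Let $E_0=((1-s)\delta/4,0)$ and $P_0=(-s\delta/4,0)$, so that $sE_0+(1-s)P_0=0$. Fix $t_1\in(0,\tau)$ with $\gamma_et_1<\dist(E_0,\obs)$, and let the evader move with velocity $-\gamma_ee$. Whatever the pursuer does, the point $sE(t_1)+(1-s)P(t_1)$ lies in the closed disc of centre $-s\gamma_et_1e$ and radius $s\gamma_et_1/2$. This disc is a compact subset of $\{y<-\ell|x|\}\cap B(0,R)\subset\obs$. The same motion therefore shows that $V\le t_1<\tau$ in a neighbourhood of $(E_0,P_0)$. Let $U$ be a nonempty open subset of this neighbourhood in which both players lie in $B(0,\delta/2)\cap\{y>0\}$.

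\step{Step 4: Conclusion.}
For $X\in U$, the segment $\{X+\mu(e,e):0\le\mu\le\delta/2\}$ lies in $\game^\circ\cap B(0,\delta)^2$. At its upper end we have $g>\delta/2-\ell\delta>0$. The open set $\{V>\tau\}$ thus contains the upper end of the segment but not the lower one. At a relative boundary point of this set in the segment, we have $V\le\tau$, while $V^\ast\ge2\tau$ by \eqref{value gap}. So the segment meets $\jump$. The orthogonal projection of $\jump$ along $(e,e)$ therefore contains that of $U$, which is a nonempty open subset of a three-dimensional space. Hence $\haus(\jump)>0$.
\end{proof}

\section{Summary and conclusion}\label{sec: conclusion}

In the planar game with one pursuer, one evader and constant maximum speeds, the pursuer's strategies can be averaged for every bounded Lipschitz obstacle. This makes the value locally quasi-concave in the pursuer's position. In the interior of the game domain, it confines the discontinuities to countably many sheared convex hypersurfaces, and gives a bound on the variation of the finite-horizon value. The regularity of the obstacle affects where barriers originate, as shown in \cite{ET}. However, the structure just described is the same for smooth and for rough obstacles, and smoothness does not remove the barriers.

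Several questions remain open. We do not locate the barriers, and we do not know whether finitely many hypersurfaces suffice for polygonal or analytic obstacles. Estimate \eqref{osc estimate} concerns the exact value, and is not a convergence rate for any particular scheme. Theorem \ref{thm: convexity} suggests schemes which store, for each level and each position of the evader, only the boundary curve of a planar set. Finally, the averaging argument uses the planar geometry, the single pursuer and the constancy of its maximum speed. We make no claim outside this setting.

\appendix
\section{Auxiliary lemmas for Section \ref{sec: prelim}}\label{sec: appendix}

Responses have finite speed, so a response is safe exactly when its positions stay at distance at least some $\varepsilon>0$ from $\target$. We call $\varepsilon$ a \emph{margin}.

\begin{proof}[Proof of Lemma \ref{lem: responses}]
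Write $X=(E_0,P_0)$. It is immediate that (iii) implies (ii).

\step{Step 1: (ii) implies (iii).}
Let $\beta$ be a safe response with speed at most $\gamma_p$. Set
$$
\hat P(t):=\beta[E]((1-\delta)t)\qquad\text{and}\qquad\tilde P(t):=\hat P(t)+\eta t\,w(\hat P(t)).
$$
By Lemma \ref{lem: clear}(iii), $\tilde P$ takes values in $\free$ when $\eta T\le\eta_0$. It differs from $\beta[E]$ by $O(\delta+\eta)$, and its speed is at most $(1-\delta)\gamma_p+O(\eta)$. Choosing first $\delta$ and then $\eta$ small, we obtain a safe response with speed less than $\gamma_p$. For $t\ge t_1>0$, the point $\tilde P(t)$ lies in a fixed compact subset of $\free^\circ$, again by Lemma \ref{lem: clear}(iii). So the response is clear.

\step{Step 2: (ii) implies (i).}
Let $\beta$ have margin $\varepsilon$, set $h=\varepsilon/(2\gamma_p)$, and let $\alpha$ be any strategy of the evader. There is a pair of trajectories such that $E=\alpha[P]$, $P(t)=\beta[E]((t-h)_+)$ on $[0,T]$, and $P$ is constant after time $T$. It is constructed by induction on intervals of length $h$, since $P$ on $[0,jh]$ determines $E$ on $[0,jh]$, which determines $P$ on $[0,(j+1)h]$. The position stays at distance at least $\varepsilon/2$ from $\target$ on $[0,T]$. Hence $V(X)\ge T+\varepsilon/(2\gamma_e)$.

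\step{Step 3: (i) implies (ii).}
For $N\ge1$, let $h=T/N$ and $\varepsilon_N=2(\gamma_e+\gamma_p)h$. Set $S_0:=\{Y\in\free^2:\dist(Y,\target)\ge\varepsilon_N\}$. Inductively, let $S_{j+1}$ be the set of $(E,P)\in S_0$ with the following property: for every $E'$ reachable from $E$ in time $h$, there is $P'$ reachable from $P$ in time $h$ such that $(E',P')\in S_j$.

Suppose that $X\in S_N$ for some $N$. At each time $jh$, $j\ge1$, the pursuer can select a point $P_j$, reachable from $P_{j-1}$ in time $h$, with $(E(jh),P_j)\in S_{N-j}$. Let the pursuer wait during $[0,h]$ and travel from $P_{j-1}$ to $P_j$ during $[jh,(j+1)h]$. The position then stays within $(\gamma_e+\gamma_p)h$ of $S_0$, and we have a safe response with speed at most $\gamma_p$.

Suppose instead that $X\notin S_N$ for every $N$. If the position at time $jh$ is in $S_0\setminus S_{N-j}$, then $j<N$ and the evader can move so that the next position is outside $S_{N-j-1}$. This defines a non-anticipating strategy $\alpha_N$ which brings the position within $\varepsilon_N$ of $\target$ by time $T$. The evader's trajectories from $E_0$ form a compact metric space for locally uniform convergence. By Tychonoff's theorem, the sequence $(\alpha_N)$ has a cluster point $\alpha$ in the topology of pointwise convergence. Being non-anticipating is a closed condition, so $\alpha$ is a strategy. For each $P(\cdot)$, a subsequence of $\alpha_N[P]$ converges to $\alpha[P]$, and hence $(\alpha[P],P)$ meets $\overline\target$ by time $T$. Thus $V(X)\le T$, which contradicts (i).
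\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: DPP}]
Let $V(E_0,P_0)>T>0$, and let $\beta$ be a safe response on $[0,T]$ with speed at most $\gamma_p$ and margin $\varepsilon$. Choose $h>0$ with $2(\gamma_e+\gamma_p)h<\varepsilon$. Since $\partial\obs$ is Lipschitz, if $(E_1,P_1)\in\free^2$ is close to $(E_0,P_0)$, then the evader can go from $E_0$ to $E_1$, and the pursuer from $P_1$ to $P_0$, in time $h$. Given $E(\cdot)$ from $E_1$, let $\hat E$ go from $E_0$ to $E_1$ during $[0,h]$ and then follow $E(\cdot-h)$. Let the pursuer go from $P_1$ to $P_0$ during $[0,h]$ and then follow $\beta[\hat E](\cdot-h)$. At each time $t\le T$, the position is within $2(\gamma_e+\gamma_p)h$ of $(\hat E(t),\beta[\hat E](t))$. This response is safe, so $V(E_1,P_1)>T$. Hence $V$ is lower semicontinuous.

For (i), we may assume that $V(E,P)>\tau$. Let $\tau<T<V(E,P)$, and take a safe response on $[0,T]$ with speed at most $\gamma_p$. If the evader moves straight to $E'$ during $[0,\tau]$, the pursuer reaches some $P'$ with $|P'-P|\le\gamma_p\tau$. The continuation is a safe response from $(E',P')$ on $[0,T-\tau]$, so $V(E',P')>T-\tau$. Now let $T\uparrow V(E,P)$.

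For (ii), fix a strategy $\alpha$ of the evader, and let the pursuer move straight to $P'$ during $[0,\tau]$. The position stays in $\game^\circ$, and the evader reaches some $E'$ with $|E'-E|\le\gamma_e\tau$. The continuation of $\alpha$ is a strategy from $(E',P')$. The supremum of the duration of the game over the pursuer's continuations is therefore at least $\tau+V(E',P')$.
\end{proof}

\end{document}
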